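# UNCERTAIN SURFACE LOADS AND THE EXISTENCE OF SMOOTH OPTIMAL SHAPES IN PLANE ELASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compliance minimization among shapes of arbitrary topology has in general no solution, because minimizing sequences form microstructures. We show that in the plane this defect disappears when the uncertainty on the load extends to the whole boundary. We consider isotropic bodies containing a given smooth region, which carries the support and the nominal load. The area is penalized, there is no hold-all domain, and the unknown traction is measured by its root mean square. Optimal shapes then exist for the worst case compliance, at every positive level of uncertainty, and for the stability radius, at every strictly feasible threshold. They have finitely many holes and a $C^1$ boundary, which is $C^\infty$ away from the given region. We use no perimeter penalization, no bound on the number of holes, no weak phase, and no assumption on the number of critical loads.

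*Key words and phrases.* Robust compliance, stability radius, topology optimization, existence, free boundary regularity.

## Introduction

The stiffest elastic body of given weight generally does not exist. A design can be improved by finer and finer perforations, and the infimum is reached by a composite [2, 15]. The usual ways to recover a shape are to penalize the perimeter [3] or, in the plane, to bound the number of holes [10].

A separate issue is that loads are not known exactly. This has led to the minimization of the worst case compliance, by Cherkaev and Cherkaev [12] and by de Gournay, Allaire and Jouve [13]. Amstutz and Ciligot-Travain [5] proposed instead to maximize the stability radius, that is, the size of the smallest perturbation of the load which raises the compliance to a given threshold. They describe the critical loads and compute the topological derivative. They do not address the existence of optimal shapes, and their algorithm assumes that a certain eigenvalue is simple.

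The abstract setting of [5] allows the perturbations to depend on the shape, although in the examples they act on a fixed part of the boundary. Here we let them act on the entire boundary, holes included. We prove that, in plane isotropic elasticity and in the setting of section 1, *both robust problems then have smooth solutions, however small the uncertainty*.

The closest results that we know of are the following. Chambolle and Larsen [11] proved smoothness for planar compliance minimization with a perimeter penalization, for scalar states or for the energy $|\nabla u|^2$. Loads on the free boundary are related to Steklov eigenvalues and to Robin eigenvalues with negative parameter. For these scalar problems, Bogosel, Bucur and Giacomini [7] and Bucur and Cito [9] obtained optimal sets of finite perimeter, and our section 2.1 follows their idea. For elastic Steklov eigenvalues, Antunes and Bogosel [6] proved existence among convex sets.

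The main work is to pass from a set of finite perimeter to a smooth domain. A modification is useful only if it improves all the critical loads at once, and no Korn inequality is available beforehand. Moreover, an arbitrarily small appendage with a thin neck may carry a critical load of its own. Our key step, Proposition 4.1, removes such an appendage and fills a disc around its neck. By analyticity, the stiffness gained in the disc compensates for the stiffness lost, up to a negligible error and for every load.

The paper is organized as follows. Section 1 states the result. Section 2 provides generalized minimizers and a comparison lemma, and section 3 determines their topology. Thin appendages are excluded in section 4. In section 5 we estimate the stress near the boundary, adapting a weighted inequality of Kondrat'ev, Kopáček, Lekveishvili and Oleinik [16]. Regularity is proved in section 6. Classical tools are recalled in the appendix.

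## 1. General setting

We are given:

- a bounded open set $\Omega_0\subset\mathbb R^2$ of class $C^2$, not necessarily connected;
- a clamped set $\Gamma_D$, which is the closure of a nonempty smooth open set and lies in one component of $\Omega_0$;
- a nominal load $\bar f\in H^{-1}(\mathbb R^2)^2$ with compact support in $\Omega_0$;
- a constant, isotropic, positive definite Hooke tensor $H$.

The set $\mathscr E$ of admissible domains consists of all bounded connected Lipschitz open sets containing $\Omega_0$. We denote the area by $|\Omega|$, the perimeter by $P(\Omega)$, and the length measure by $\mathcal H^1$. With $e(u)=(\nabla u+\nabla u^T)/2$, set

$$E(u;A)=\int_A He(u):e(u),\qquad \mathcal C(\Omega,f)=\max_{u\in H^1(\Omega)^2,\ u|_{\Gamma_D}=0}\ \langle f,u\rangle-\tfrac12E(u;\Omega).$$

The perturbation is a traction $\xi\in L^2(\partial\Omega)^2$, measured by

$$\|\xi\|^2=\frac1{P(\Omega)}\int_{\partial\Omega}|\xi|^2 .\tag{1.1}$$

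This is the framework of [5] with the fixed Hilbert space $L^2(0,1)^2$, transported to $\partial\Omega$ by a parametrization of constant speed. The worst case compliance $J_r$ and the stability radius $\sqrt{2J_{SR}}$ for a threshold $\alpha$ are defined by

$$J_r(\Omega)=\sup_{\|\xi\|\le r}\mathcal C(\Omega,\bar f+\xi),\qquad \sqrt{2J_{SR}(\Omega)}=\sup\{r>0:\ J_r(\Omega)\le\alpha\},$$

with $\sup\emptyset=0$. Given $\ell>0$, we minimize one of the following functionals.

(a) $\mathcal J(\Omega)=J_r(\Omega)+\ell|\Omega|$, where $r>0$.

(b) $\mathcal J(\Omega)=-\log J_{SR}(\Omega)+\ell|\Omega|$, where $\alpha>\mathcal C(\Omega,\bar f)$ for at least one $\Omega\in\mathscr E$.

The second has the form used in the computations of [5].

**Theorem 1.1.** *In both cases the following hold.*

1. *$\mathcal J$ attains its minimum on $\mathscr E$. Every minimizing sequence has a subsequence whose characteristic functions converge in $L^1$ to that of a minimizer.*
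2. *Every minimizer $\Omega$ is bounded by finitely many disjoint closed curves of class $C^{1,\vartheta}$, for some $\vartheta>0$. The free boundary $\partial\Omega\setminus\overline{\Omega_0}$ is of class $C^\infty$.*

*Remark 1.2.* For each $\Omega\in\mathscr E$, $J_r(\Omega)$ decreases to $\mathcal C(\Omega,\bar f)$ as $r\downarrow0$. Hence the minimizers of (a) form a minimizing family for the nominal problem.

*Remark 1.3.* The normalization in (1.1) is not needed for the compactness argument of section 2.1, but it is essential in Lemma 2.2. We make no regularity claim without it, nor in dimension three.

## 2. Generalized minimizers

### 2.1. Existence

A *generalized shape* is a set $W\supset\Omega_0$ of finite area and finite perimeter. Its reduced boundary is denoted by $\partial^*W$. Let $\mathcal T$ be the space of smooth vector fields on $\mathbb R^2$ which vanish on $\Gamma_D$ and are constant outside a compact set. Define

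$$S_W(u)=\int_{\partial^*W}|u|^2,\qquad T_W(u)=\sqrt{P(W)S_W(u)},$$

$$L_W(u)=\langle\bar f,u\rangle+rT_W(u)-\tfrac12E(u;W),\qquad J_r(W)=\sup_{u\in\mathcal T}L_W(u).$$

Exchanging two suprema shows that this extends $J_r$, and hence $\mathcal J$, from $\mathscr E$. By homogeneity, $J_r(W)$ is the best constant in

$$\big(|\langle\bar f,u\rangle|+rT_W(u)\big)^2\le2J_r(W)\,E(u;W).\tag{2.1}$$

Fix $u_*\in\mathcal T$ equal to $(1,0)$ outside a compact subset of the component of $\Omega_0$ containing $\Gamma_D$. Then $T_W(u_*)=P(W)$, and $E(u_*;W)$ does not depend on $W$. Averaging $L_W(u\pm tu_*)$ and optimizing in $t$ gives

$$J_r(W)\ge\langle\bar f,u\rangle-\tfrac12E(u;W)+c_0r^2P(W)^2\qquad\forall u\in\mathcal T,\tag{2.2}$$

with $c_0>0$. By the isoperimetric inequality, $P(W)$ is bounded below. Hence there is $c>0$, independent of $W$, such that

$$L_W(u)\ge J_r(W)-c\ \Longrightarrow\ T_W(u)\ge c.\tag{2.3}$$

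**Proposition 2.1.** *In the class of generalized shapes, every minimizing sequence of $\mathcal J$ has a subsequence converging in $L^1$ to a minimizer. For each minimizer $\Omega$ there are $r,\Lambda>0$ such that $J_r(\Omega)<\infty$ and*

$$J_r(\Omega)\le J_r(W)+\Lambda|W\triangle\Omega|\quad\text{for every generalized shape }W.\tag{2.4}$$

*Proof.* In case (a), the areas are bounded, and so are the perimeters by (2.2). In case (b), (2.2) bounds the stability radii from above. Therefore the areas are bounded and the radii stay away from zero, and (2.2) again bounds the perimeters. A subsequence thus converges in $L^1_{loc}$.

Each $L_W(u)$ is lower semicontinuous in $(W,r)$ for this convergence, hence so is $J_r(W)$. Both terms of $\mathcal J$ are therefore lower semicontinuous, and the limit is a minimizer. It follows that the areas converge, which gives convergence in $L^1$.

In case (a), (2.4) holds with $\Lambda=\ell$. In case (b), let $r$ be the stability radius of $\Omega$, so that $J_r(\Omega)\le\alpha$. We may assume $J_r(W)<\alpha$. By (2.1), $J_{tr}\le t^2J_r$ for $t\ge1$, whence $J_{SR}(W)\ge J_{SR}(\Omega)\,\alpha/J_r(W)$. Minimality gives $\log(\alpha/J_r(W))\le\ell|W\triangle\Omega|$, and (2.4) follows with $\Lambda=\alpha\ell$. □

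From now on we fix such $\Omega$ and $r$. Positive constants $c,C$ may depend on them. Let $\mathcal V$ be the Hilbert completion of $\mathcal T$ for the seminorm $E(\cdot;\Omega)^{1/2}$. By (2.1), the load $\bar f$ and the trace in $L^2(\partial^*\Omega)^2$ extend continuously to $\mathcal V$.

### 2.2. A comparison lemma

**Lemma 2.2.** *Let $W$ be a generalized shape and $\eta\in[0,1]$. Suppose that for each $w\in\mathcal T$ there is $u\in\mathcal V$ with $\langle\bar f,u\rangle=\langle\bar f,w\rangle$ and*

$$E(u;\Omega)\le(1+\eta)E(w;W),\qquad S_W(w)\le S_\Omega(u)+\eta E(w;W).$$

*Then $P(\Omega)-P(W)\le C(\eta+|W\triangle\Omega|)$.*

*Proof.* We may assume $P(W)\le P(\Omega)$. The hypotheses and (2.1) give $|\langle\bar f,w\rangle|+T_W(w)\le CE(w;W)^{1/2}$. Along a maximizing sequence for $L_W$, we therefore eventually have $E(w;W)\le C$, and $S_W(w)\ge c$ by (2.3). Since $L_\Omega(u)\le J_r(\Omega)$, (2.4) yields

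$$r\big(T_\Omega(u)-T_W(w)\big)\le C\eta+\Lambda|W\triangle\Omega|+o(1).$$

We multiply by the bounded quantity $T_\Omega(u)+T_W(w)$ and conclude with the identity

$$T_\Omega(u)^2-T_W(w)^2=\big(P(\Omega)-P(W)\big)S_W(w)+P(\Omega)\big(S_\Omega(u)-S_W(w)\big).\tag{2.5}$$

□

## 3. Topology of the minimizers

### 3.1. Density estimates

We identify $\Omega$ with its set of points of density one, and put $K=\mathbb R^2\setminus\Omega$.

**Lemma 3.1.** *The set $\Omega$ is open, and there are $M,\varepsilon_0,s_0>0$ such that*

$$\mathcal H^1(\partial^*\Omega\cap B_s)\le Ms\quad\text{for every disc }B_s\text{ of radius }s,\tag{3.1}$$

$$|K\cap B_s(x)|\ge\varepsilon_0s^2\quad\text{for all }x\in K,\ s\le s_0.\tag{3.2}$$

*Proof. Step 1.* Let $\nu_n$ be the restriction of $\mathcal H^1$ to the set of $x\in\partial^*\Omega$ such that $\mathcal H^1(\partial^*\Omega\cap B_t(x))\le nt$ for all $t$. These sets increase to $\partial^*\Omega$. The supremum $M_n$ of $\nu_n(B_t)/t$ over all discs is finite. Choose a disc with $\nu_n(B_s)\ge M_ns/2$, so that $s\le2P(\Omega)/M_n$. Inequality (A.3), applied to $\nu_n/M_n$, gives

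$$\int_{\partial B_s}|w|^2\le\frac C{M_n}\int_{\partial^*\Omega\cap B_s}|w|^2+CsE(w;B_s).$$

If $M_n$ is large, Lemma 2.2 applies with $W=\Omega\cup B_s$, $u=w$ and $\eta=Cs$. It yields $M_ns/2-2\pi s\le Cs$. Thus $(M_n)$ is bounded, which proves (3.1).

*Step 2.* We claim that, for small $\varepsilon$ and $s$, the inequality $|K\cap B_s|\le\varepsilon s^2$ implies $|K\cap B_{s/2}|=0$. This gives (3.2) and the openness of $\Omega$.

Suppose first that $\mathcal H^1(\partial^*\Omega\cap B_{3s/4})\ge s/16$. Choose a generic $t\in(3s/4,s)$ with $\mathcal H^1(K\cap\partial B_t)\le4\varepsilon s$. By (3.1) and (A.3), Lemma 2.2 applies to $\Omega\cup B_t$ with $\eta=C\sqrt\varepsilon\,s$. We get $s/16-4\varepsilon s\le C(\sqrt\varepsilon\,s+s^2)$, which is impossible.

Hence $\mathcal H^1(\partial^*\Omega\cap B_{3s/4})<s/16$. By slicing, the radii $t\in(s/2,3s/4)$ with $\mathcal H^1(K\cap\partial B_t)=0$ form a set of positive measure. Filling such a disc creates no boundary. Lemma 2.2 with $\eta=0$ and the isoperimetric inequality give

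$$P(K\cap B_t)\le C|K\cap B_t|\le Cs\,P(K\cap B_t),$$

so that $K\cap B_t$ is negligible. □

### 3.2. The holes

**Proposition 3.2.** *The set $\Omega$ is bounded and connected, and $K=\overline{V_0}\cup\dots\cup\overline{V_N}$ with disjoint open sets $V_i$. Here $V_0$ is the exterior of a rectifiable Jordan curve, and the other $V_i$ are interiors of such curves. Two of these curves have at most one common point.*

*Proof. Step 1.* Let $V_i$ be the indecomposable components of $K$ (see A.2). If $|V_i|<\infty$, Lemma 2.2 with $W=\Omega\cup V_i$ and $\eta=0$ gives $P(V_i)\le C|V_i|\le CP(V_i)^2$. Since $\sum P(V_i)=P(\Omega)$, there are finitely many components.

*Step 2.* We show that a Jordan curve $\Sigma$ with $\mathcal H^1(\Sigma\setminus\partial^*\Omega)=0$ cannot have points of $\Omega$ on both sides. Otherwise, take a closed disc in $\Omega$ on each side, and a smooth function $g$ supported in these discs, with integral $1$ on one and $-1$ on the other.

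Let $\phi\in C_c^\infty(\mathbb R^2)$, and let $\bar\phi$ be its mean on the component of $\Omega_0$ containing $\Gamma_D$. Applying (2.1) to $(\phi-\bar\phi)u_*$ gives

$$\|\phi-\bar\phi\|_{L^2(\partial^*\Omega)}\le C\|\nabla\phi\|_{L^2(\Omega)}.$$

Integrating along horizontal lines up to $\partial^*\Omega$, we deduce $|\int g\phi|\le C\|\nabla\phi\|_{L^2(\Omega)}$. Hence $g$ is the divergence of an $L^2$ field which vanishes on $K$.

Outside the two discs this field has a multivalued stream function $\psi$, locally in $H^1$, with integer periods. By A.2, $e^{2\pi i\psi}$ is constant on each $V_i$. The trace of $\psi$, continued along $\Sigma$, thus takes its values in finitely many classes modulo $1$. By (3.1) and (A.1), it has vanishing mean oscillation with respect to arclength. It is therefore constant, since its moving averages are continuous and uniformly close to a discrete set (compare [8]). But it changes by $\pm1$ after one turn, a contradiction.

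*Step 3.* Let $\Sigma$ be one of the Jordan curves which make up $\partial^*V_i$. The set $V_i$ lies on one side of $\Sigma$. The set $\Omega$ meets the other side, since both sets have density $1/2$ almost everywhere on $\Sigma$. By Step 2 the first side lies in $K$. Being indecomposable, it coincides with $V_i$.

If $\partial V_i$ and $\partial V_j$ had two common points, an arc of $\partial V_j$ would split the complement of $\overline{V_i}$ into two regions. Each is adjacent to an arc of $\partial V_i$, hence meets $\Omega$, contrary to Step 2. Thus $\partial\Omega$ is a finite planar graph. Two distinct faces of such a graph are separated by one of its cycles, so Step 2 also shows that $\Omega$ is connected. □

We call the finitely many common points *contact points*. Points have zero capacity. Logarithmic cutoffs therefore show that $\mathcal V$ contains every field in $W^{1,\infty}(\Omega)^2$ which vanishes on $\Gamma_D$ and is locally Lipschitz on $\overline\Omega$ away from the contact points.

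## 4. Exclusion of thin appendages

### 4.1. Notation

Let $\Psi$ map a domain $G$ bounded by circles conformally onto $\Omega$. It extends continuously to $\overline G$. Contact points have finitely many preimages, and all other points have one. A *boundary arc* is the image of an arc of $\partial G$.

A *crosscut* $\gamma$ is a simple arc in $\Omega$ with its ends on $\partial\Omega$. Since $\Psi$ is finite-to-one, a small crosscut has a small preimage. It therefore cuts off from $\Omega$ a small region $Z$, bounded by $\gamma$ and a boundary arc $A$. The length of $A$ tends to zero with $\operatorname{diam}\gamma$, uniformly.

Call $\operatorname{dist}(y,\mathbb R^2\setminus\Omega_0)$ the depth of $y$. For small crosscuts,

$$\text{if }\gamma\text{ has depth at most }h,\text{ then }Z\cap\Omega_0\text{ lies within distance }h\text{ of }\gamma.\tag{4.1}$$

Indeed, starting from $y\in Z\cap\Omega_0$, follow the inward normal of $\Omega_0$. The depth grows at unit speed, and this path must leave $Z$ through $\gamma$.

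### 4.2. Length of the arc cut off by a crosscut

**Proposition 4.1.** *For each $\kappa\in(0,1)$ there is $C_\kappa$ such that $\mathcal H^1(A)\le C_\kappa(\operatorname{diam}\gamma)^{1-\kappa}$ for all small crosscuts.*

*Proof.* Put $t=\operatorname{diam}\gamma$, $s=t^{1-\kappa}$ and $\rho=\mathcal H^1(A)$. All discs are centered at one end of $\gamma$. We may assume $\rho\ge M_1s$, with $M_1$ a large constant. By (4.1),

$$W=(\Omega\setminus Z)\cup B_s$$

is a generalized shape, and $P(W)\le P(\Omega)-\rho+2\pi s$.

Let $w\in\mathcal T$. Replace it inside $B_{s/2}$ by the solution of the homogeneous Lamé system with the same boundary values, and call the result $\hat w$. This lowers the energy. Let $m$ be the $L^2(B_{3t})$ projection of $\hat w$ onto rigid motions. Take a cutoff $\zeta$ equal to $1$ on $B_{2t}$, supported in $B_{3t}$, with $|\nabla\zeta|\le C/t$. Define $u\in\mathcal V$ by

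$$u=m\ \text{ in }Z,\qquad u=\hat w-\zeta(\hat w-m)\ \text{ in }\Omega\setminus Z.$$

*Energy.* Korn's inequality in $B_{3t}$ gives

$$E(u;\Omega)\le E(w;W)-E(\hat w;K\cap B_s)+CE(\hat w;B_{3t}).\tag{4.2}$$

Fix an integer $n\ge1/\kappa$, and let $p$ be the Taylor polynomial of $e(\hat w)$ of degree $n-1$ at the center. For fixed $k\ge3$ and small $t$, interior estimates yield

$$\int_{B_{kt}}|e(\hat w)-p|^2\le C_n(kt/s)^{2n}E(w;W).$$

By (3.2), $K$ occupies a fixed fraction of $B_{kt}$. A nonzero polynomial cannot vanish on a set of positive measure, so compactness gives

$$\sup_{B_{kt}}|p|^2\le C_n(kt)^{-2}\int_{K\cap B_{kt}}|p|^2 .$$

Combining these two estimates, we obtain

$$E(\hat w;B_{3t})\le C_nk^{-2}E(\hat w;K\cap B_{kt})+C_n(kt/s)^{2n}E(w;W).$$

Choose $k$ so large that the first term is absorbed in (4.2). As $(t/s)^{2n}\le s$, we get $E(u;\Omega)\le(1+C_\kappa s)E(w;W)$.

*Boundary term.* By interior estimates, $m$ differs on $B_s$ from the $L^2(B_s)$ projection of $w$ onto rigid motions by at most $CE(w;W)^{1/2}$. Hence

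$$\int_{\partial B_s}|w|^2\le Cs\sup_{B_s}|m|^2+CsE(w;W).$$

Apply (A.2) to the initial part of $A$ of length $M_1s$, using (3.1). It gives $s\sup_{B_s}|m|^2\le CM_1^{-1}\int_A|m|^2$. For large $M_1$ we conclude that $S_W(w)\le S_\Omega(u)+CsE(w;W)$.

Lemma 2.2 now yields $\rho-2\pi s\le C_\kappa s+C\rho^2$. Since $\rho$ is small, the result follows. □

### 4.3. Consequences for traces

**Lemma 4.2.** (1) *For every $\kappa\in(0,1)$, every disc $B_s$ and every $u\in\mathcal V$,*

$$\int_{\partial\Omega\cap B_s}|u|^2\le C_\kappa s^{1-\kappa}E(u;\Omega).\tag{4.3}$$

(2) *Let $v\in\mathcal V$ satisfy $E(v;\Omega\cap B_s(x))\le s$ for all $x\in\partial\Omega$ and $s>0$. Then the essential oscillation of $v$ on a boundary arc of length $\rho$ is at most $C\rho^{1/4}$.*

*Proof.* We may take $\kappa$ small. Consider the dyadic arcs $I$ of $\partial G$, starting from a sufficiently fine generation, and denote their lengths by $|I|$. Let $U_I$ be the image under $\Psi$ of the points of $G$ which project radially into $3I$ and lie at distance between $|I|/4$ and $4|I|$ from $\partial G$. Put $d_I=\operatorname{diam}U_I$.

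The sets $U_I$ have bounded overlap. By Koebe's distortion theorem they are uniformly Lipschitz after rescaling. If $I'$ is the parent or a neighbor of $I$, then $d_{I'}$ is comparable to $d_I$, and $U_I\cap U_{I'}$ contains a disc of radius $cd_I$.

By A.3, a point of $U_I$ can be joined to the images of both neighbors of $I$ by curves of length at most $Cd_I$. These form a crosscut which cuts off $\Psi(I)$. So A.3 and Proposition 4.1 give

$$cd_I\le\mathcal H^1(\Psi(I))\le Cd_I^{1-\kappa},\qquad\operatorname{diam}(U_I\cup\Psi(I))\le Cd_I^{1-\kappa}.\tag{4.4}$$

Comparing areas, we find that for each $z\in\partial G$ and $h>0$,

$$\#\{I\ni z:\ h\le d_I<2h\}\le Ch^{-2\kappa}.\tag{4.5}$$

(1) Let $m_I$ be the $L^2(U_I)$ projection of $u$ onto rigid motions, and let $a_I=E(u;U_I)^{1/2}$. For $I'$ as above, Korn's inequality and (4.4) give

$$|\nabla(m_I-m_{I'})|\le C\,\frac{a_I+a_{I'}}{d_I},\qquad|m_I-m_{I'}|\le C\,\frac{a_I+a_{I'}}{d_I^{\kappa}}\ \text{ on }\Psi(I).\tag{4.6}$$

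In the first generation, the $m_I$ are bounded by $CE(u;\Omega)^{1/2}$, by Korn's inequality in a fixed smooth subdomain containing $\Gamma_D$. For $u\in\mathcal T$ and $y=\Psi(z)$, we have $m_I(y)\to u(y)$ as $I$ shrinks to $z$. By (4.5), $\sum_{I\ni z}d_I^{3\kappa}\le C$. Summing (4.6) and using the Cauchy–Schwarz inequality, we get

$$|u(y)|^2\le CE(u;\Omega)+C\sum_{I\ni z}d_I^{-5\kappa}a_I^2 .$$

Integrate over $\partial\Omega\cap B_s$, noting that $\mathcal H^1(\Psi(I)\cap B_s)\le C\min(s,d_I^{1-\kappa})$. This gives (4.3) with the exponent $1-5\kappa/(1-\kappa)$, which suffices as $\kappa$ is arbitrary. By density, the estimate extends to $\mathcal V$, and so does the convergence $m_I(y)\to u(y)$ for almost every $y$.

(2) Use the same notation for $v$. Now $a_I\le Cd_I^{1/2}$. By (4.4), $I'\subset I$ implies $d_{I'}\le Cd_I^{1-\kappa}$. Summing (4.6) with the help of (4.5), over the descendants and over the ancestors of $I$ respectively, gives

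$$|v-m_I|\le Cd_I^{(1-\kappa)(1/2-3\kappa)}\ \text{ a.e. on }\Psi(I),\qquad|\nabla m_I|\le Cd_I^{-(1/2+2\kappa)/(1-\kappa)}.$$

A short boundary arc of length $\rho$ is covered by the images of at most five consecutive dyadic arcs of the same generation, one of which it contains. These satisfy $d_I\le C\rho$. For small $\kappa$, the claim follows from the last two bounds, (4.4) and (4.6). □

## 5. Decay of the stress near the boundary

To a load $g\in\mathcal V'$ correspond a displacement $v\in\mathcal V$ and a stress $\sigma=He(v)$, which we extend by zero on $K$. We write $\|\sigma\|_A^2=\int_AH^{-1}\sigma:\sigma$, and omit $A$ when $A=\mathbb R^2$.

### 5.1. Unloaded boundary

**Lemma 5.1.** *There are $\delta\in(\frac12,\frac58)$ and $C$ with the following property. Let $\kappa\in(0,1)$ and $x\in\partial\Omega$, let $R$ be small, and suppose that $g$ vanishes in $B_{R'}(x)$, where $R'=C_\kappa R^{1-\kappa}$ with $C_\kappa$ large enough. Then*

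$$\|\sigma\|^2_{B_s(x)}\le C(s/R)^{2\delta}\|\sigma\|^2_{B_R(x)}\qquad\forall s\le R.\tag{5.1}$$

*Moreover, there is a stress $\tilde\sigma$ with $\operatorname{div}\tilde\sigma=\operatorname{div}\sigma$ in $\mathbb R^2$, which vanishes on $K\cup B_{R/2}(x)$ and satisfies*

$$\|\tilde\sigma\|^2-\|\sigma\|^2=\|\tilde\sigma-\sigma\|^2\le C\|\sigma\|_{B_R(x)}^2.\tag{5.2}$$

*Proof. Step 1: the Airy function.* Since $\operatorname{div}\sigma=0$ in $B_{R'}$, we can write $\sigma=\operatorname{cof}D^2\varphi$ there, with $\varphi\in H^2$. A Jordan domain is locally connected at its boundary points, so $\varphi$ is locally affine on each $\overline{V_i}$. At a contact point the affine functions agree. Otherwise $\nabla\varphi$ would have a fixed oscillation on almost every small circle around this point, which is impossible in $H^1$. Thus $\varphi$ equals a single affine function on each connected subset of $K\cap B_{R'}$.

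Given $y\in K\cap B_R$, replace each component of $[x,y]\cap\Omega$ by the boundary arc it cuts off. By Proposition 4.1 this joins $x$ to $y$ in $K\cap B_{R'}$. We may therefore assume $\varphi=0$ on $K\cap B_R$.

Rescale so that $x=0$ and $R=1$. Every circle of radius less than $1$ centered at $0$ contains an arc of $K$. Poincaré's inequality on these circles shows that every $\psi\in H^2(B_1)$ vanishing on $K$ satisfies

$$\int_{B_1}|y|^{-4}\psi^2+|y|^{-2}|\nabla\psi|^2\le C\int_{B_1}|D^2\psi|^2.\tag{5.3}$$

Let $\mathcal X=\{\psi\in H^2_0(B_1):\psi=0\text{ on }K\}$. For $\psi\in\mathcal X$, the stress $\operatorname{cof}D^2\psi$ is divergence free and vanishes on $K$, hence it is orthogonal to $\sigma$. Take a cutoff $\zeta$ supported in $B_1$ and equal to $1$ on $B_{1/2}$. Then $\tilde\sigma=\sigma-\operatorname{cof}D^2(\zeta\varphi)$ satisfies (5.2).

By isotropy, the orthogonality reads $\int\Delta\varphi\,\Delta\psi=0$. Therefore

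$$\int\Delta(\zeta\varphi)\,\Delta\psi=F(\psi)\quad\forall\psi\in\mathcal X,\qquad|F(\psi)|\le C\|\sigma\|_{B_1}\|\psi\|_{H^2(B_1\setminus B_{1/2})}.\tag{5.4}$$

*Step 2: a coercive form.* Use the variables $t=\log|y|$ and $\theta=\arg y$. Let $\mathcal Y$ be the space of $h\in H^2_0((-\infty,0)\times S^1)$ which vanish on the image of $K$. Define

$$b_\delta(h,h')=\int\Delta(|y|^{1+\delta}h)\,\Delta(|y|^{1-\delta}h')\,dy.$$

This form is bounded on $\mathcal Y$ and depends continuously on $\delta$. Integration by parts gives

$$b_{1/2}(h,h)=\iint h_{tt}^2+2h_{t\theta}^2+\tfrac12h_t^2+\int q(h(t,\cdot))\,dt,\qquad q(h)=\int_{S^1}h_{\theta\theta}^2-\tfrac52h_\theta^2+\tfrac9{16}h^2 .$$

Since $h(t,\cdot)$ vanishes on an arc, we can cut the circle there and extend $h(t,\cdot)$ antiperiodically. Its frequencies $k$ are then half-integers, at which the symbol $(k^2-\frac14)(k^2-\frac94)$ of $q$ is nonnegative. Thus $q\ge0$, with equality only for combinations of $e^{\pm i\theta/2}$ and $e^{\pm3i\theta/2}$.

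A nonzero combination of this kind has finitely many zeros. By compactness, $q(h)\ge c\int_{S^1}h^2$ on the circles where $K$ has angular measure at least a given $\varepsilon_1>0$. By (3.2), for a suitable $\varepsilon_1$, these circles occupy a fixed proportion of every $t$-interval of a suitable fixed length. Using the term $h_t^2$, we deduce $b_{1/2}(h,h)\ge c\|h\|^2_{L^2}$, and then $b_{1/2}(h,h)\ge c\|h\|^2_{H^2}$ by interpolation. Hence $b_\delta$ is coercive on $\mathcal Y$ for some $\delta\in(\frac12,\frac58)$ depending only on $\varepsilon_0$.

*Step 3: conclusion.* By the Lax–Milgram theorem there is $h\in\mathcal Y$ with $b_\delta(h,h')=F(|y|^{1-\delta}h')$ for all $h'\in\mathcal Y$, and $\|h\|_{H^2}\le C\|\sigma\|_{B_1}$. The function $|y|^{1+\delta}h\in\mathcal X$ satisfies equation (5.4) for test functions vanishing near $0$. These are dense in $\mathcal X$ by (5.3). By uniqueness $|y|^{1+\delta}h=\zeta\varphi$. Thus $\int_{B_{1/2}}|y|^{-2\delta}|\sigma|^2\le C\|\sigma\|^2_{B_1}$, which gives (5.1). □

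### 5.2. Loaded boundary

Fix $\beta\in(0,2\delta-1)$, and note that $\beta<1/4$.

**Proposition 5.2.** *Let $u\in\mathcal V$, let $|\xi|\le|u|$ on $\partial\Omega$, and let $(v,\sigma)$ correspond to the load $\bar f+\xi$. Put $Q=1+E(u;\Omega)$. Then*

$$\|\sigma\|^2_{B_s(x)}\le CQs^{1+\beta}\qquad\forall x\in\partial\Omega,\ s>0,$$

*and the essential oscillation of $v$ on a boundary arc of length $\rho$ is at most $CQ^{1/2}\rho^{1/4}$.*

*Proof.* Take $\kappa=1/10$ and $R'$ as in Lemma 5.1. Using (4.3) twice, we see that the part of $\xi$ in $B_{R'}(x)$ produces an energy at most $CQ(R')^{2-2\kappa}\le CQR^{3/2}$. Lemma 5.1 applies to the rest of the load. Thus, for $s\le R$ and $R$ small,

$$\|\sigma\|^2_{B_s}\le C(s/R)^{2\delta}\|\sigma\|^2_{B_R}+CQR^{3/2}.$$

Since $1+\beta<2\delta<3/2$ and $\|\sigma\|^2\le CQ$, iteration with a small fixed ratio $s/R$ gives the first claim. The second follows from Lemma 4.2. □

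## 6. Regularity of the boundary

### 6.1. Comparison with a chord

Let $\gamma$ be a short open segment, disjoint from $\partial\Omega$, with both ends on $\partial\Omega$. It cuts off a small region $Z$, either from $\Omega$ or from one of the $V_i$. This region is bounded by $\gamma$ and an arc $A\subset\partial\Omega$, whose length $\rho$ tends to zero uniformly with that of $\gamma$.

**Proposition 6.1.** *There are $\kappa>0$ and $C$ such that $\rho\le\mathcal H^1(\gamma)+C\rho^{1+\kappa}$ for all such segments.*

*Proof.* Let $\kappa$ be small, and put $\varepsilon=\rho^\kappa$. In this proof, $O(t)$ denotes a quantity bounded by $C_\kappa\rho^{-k\kappa}t$, where $k$ is an absolute constant. Discs are centered at an end $x$ of $\gamma$.

*Step 1: the competitor.* Let $U$ be the open rectangle obtained by widening $\gamma$ by $\varepsilon\rho$ in all four directions. Set

$$W=(\Omega\triangle Z)\cup U.$$

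The segment $\gamma$ has depth at most $C\rho^2$, because $\Omega_0$ is of class $C^2$ and does not contain its ends. So $W\supset\Omega_0$ by (4.1). Up to null sets, passing from $\Omega$ to $W$ replaces the part $\Gamma=A\cup(\partial\Omega\cap\overline U)$ of the boundary by $\Gamma'=\partial^*W\cap\partial U$.

Consider a section of $\overline U$ which crosses $\gamma$ perpendicularly. The set $\Omega\triangle Z$ is adjacent to $\gamma$ on one side. If both ends of the section belong to $\Gamma'$, the section must therefore meet $\partial\Omega\setminus A$. Integrating over the sections gives

$$D:=P(\Omega)-P(W)=\mathcal H^1(\Gamma)-\mathcal H^1(\Gamma')\ge\rho-\mathcal H^1(\gamma)-8\varepsilon\rho.\tag{6.1}$$

It suffices to prove $D\le O(\rho^{1+\beta})$, and we may assume $D>0$.

*Step 2: transfer of displacements.* Given $w\in\mathcal T$, let $m$ be its $L^2(U)$ projection onto rigid motions. Take a cutoff $\zeta$ supported in $U$, equal to $1$ within distance $\varepsilon\rho/2$ of $\gamma$, with $|\nabla\zeta|\le C/(\varepsilon\rho)$. Define $u\in\mathcal V$ by

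$$u=m\ \text{ in }\Omega\cap Z,\qquad u=w-\zeta(w-m)\ \text{ in }\Omega\setminus Z.$$

Then $u=w$ outside $B_{2\rho}$. The Korn constant of $U$ is polynomial in $1/\varepsilon$. With (3.1) and (A.1), this gives

$$E(u;\Omega\cap B_{3\rho})+\frac1\rho\int_{\partial U}|w-m|^2+\frac1\rho\int_{\partial\Omega\cap\overline U}|u-m|^2=O\big(E(w;W\cap B_{3\rho})\big).\tag{6.2}$$

Since $u=m$ on $\partial\Omega\cap B_{\varepsilon\rho/2}$, (A.2) and (4.3) yield $\sup_{B_{3\rho}}|m|^2=O(E(w;W))$. Consequently

$$S_W(w)\le S_\Omega(u)+O(\rho E(w;W)),$$

and $J_r(W)=O(1)$ by (2.1).

From now on, fix $w$ with $L_W(w)\ge J_r(W)-\rho^2$. Then $E(w;W)$, $E(u;\Omega)$, $T_W(w)$ and $T_\Omega(u)$ are $O(1)$. By (2.3) and the last display, $T_W(w)\ge c$ and $T_\Omega(u)\ge c$.

*Step 3: use of minimality.* Put $\lambda=rP(\Omega)/T_\Omega(u)\le C$. Let $B=B_{R'}$ be the disc of Lemma 5.1 for $R=6\rho$. Let $(v,\sigma)$ correspond in $\Omega$ to the load

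$$g=\bar f+\lambda u\,\mathbf 1_{\partial\Omega\setminus B}.$$

Lemma 5.1 and Proposition 5.2 provide a stress $\tilde\sigma$ which balances $g$, vanishes outside $\Omega\setminus B_{3\rho}$, and satisfies

$$\|\tilde\sigma-\sigma\|^2+\|\sigma\|^2_{B_{6\rho}}=O(\rho^{1+\beta}).$$

Note that $\Omega\setminus B_{3\rho}\subset W$. Set

$$X=\|He(w)-\tilde\sigma\|_W,\qquad Y=X+\rho^{(1+\beta)/2}.$$

Both are $O(1)$. We have $E(w;W\cap B_{3\rho})\le X^2$, so that (6.2) gives

$$E(u-v;\Omega)=O(Y^2).\tag{6.3}$$

The traction $\lambda u$ has norm $r$ on $\partial\Omega$. Testing with $v$, we get

$$J_r(\Omega)\ge\tfrac12\|\sigma\|^2+\lambda\int_{\partial\Omega\cap B}u\cdot v .$$

On the other hand, $\langle g,w\rangle=\int_W\tilde\sigma:e(w)$ and $\lambda S_\Omega(u)=rT_\Omega(u)$. Hence

$$L_W(w)=\tfrac12\|\tilde\sigma\|^2-\tfrac12X^2+rT_W(w)-rT_\Omega(u)+\lambda\int_{\partial\Omega\cap B}|u|^2 .$$

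By (2.4), $J_r(\Omega)\le L_W(w)+C\rho^2$. By (4.3) and (6.3), $\int_{\partial\Omega\cap B}u\cdot(u-v)=O(\rho Y)$. Together with (5.2), these relations give

$$r\big(T_\Omega(u)-T_W(w)\big)+\tfrac12X^2\le O(\rho^{1+\beta}+\rho Y).\tag{6.4}$$

*Step 4: the boundary term.* The arc $A$ contains at most one contact point. It is therefore covered by at most two boundary arcs of length $\rho$, each starting at an end of $\gamma$. On such an arc $A'$, Proposition 5.2, (4.3) and (6.3) provide a constant vector $a'$ with

$$\int_{A'}|u-a'|^2=O\big(\rho(Y+\rho^{1/4})^2\big).$$

On the initial part of $A'$ of length $\varepsilon\rho/2$ we have $u=m$. So (A.2) gives $\sup_{B_{3\rho}}|m-a'|=O(Y+\rho^{1/4})$. With $a=m(x)=O(1)$ and (6.2), it follows that

$$\int_\Gamma|u-a|^2+\int_{\Gamma'}|w-a|^2=O\big(\rho(Y+\rho^{1/4})^2\big).$$

Both $\Gamma$ and $\Gamma'$ have length at most $C\rho$. Therefore

$$S_\Omega(u)-S_W(w)=|a|^2D+O(\rho Y+\rho^{5/4}).$$

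By (2.5), $T_\Omega(u)^2-T_W(w)^2\ge cD-O(\rho Y+\rho^{5/4})$. Inserting this into (6.4), we arrive at

$$\frac{cD}{T_\Omega(u)+T_W(w)}+\tfrac12X^2\le O(\rho^{1+\beta}+\rho X).$$

Young's inequality absorbs the last term, so that $D=O(\rho^{1+\beta})$. Since $\beta$ does not depend on $\kappa$, the proposition follows from (6.1) for small $\kappa$. □

### 6.2. Proof of Theorem 1.1

*Step 1: $C^{1,\vartheta}$ regularity and existence.* Let $x,y\in\partial\Omega$ be close. Replace each component of $[x,y]\setminus\partial\Omega$ by the corresponding arc. By Proposition 6.1, the distance from $x$ to $y$ within $\partial\Omega$ is at most

$$|x-y|+C|x-y|^{1+\kappa}.$$

At a contact point, take three points on different branches, at arclength $\rho$ from it. They lie in a disc of radius $\rho$, and their mutual distances are $2\rho-o(\rho)$. This is impossible, so the curves $\partial V_i$ are disjoint.

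Let $\tau$ be the unit tangent to one of them, and $\bar\tau$ its mean on an arc $A$ of small length $\rho$. Then $|\bar\tau|\ge1-C\rho^\kappa$, whence $\int_A|\tau-\bar\tau|^2\le C\rho^{1+\kappa}$. By Campanato's criterion, $\tau$ is Hölder continuous with exponent $\vartheta=\kappa/2$.

Every generalized minimizer thus belongs to $\mathscr E$. In particular the two infima coincide, and minimizers in $\mathscr E$ are generalized minimizers. With Proposition 2.1, this proves all the assertions except the $C^\infty$ regularity.

*Step 2: optimality condition.* The trace operator of $\Omega$ is now compact, so the maximizers of $L_\Omega$ form a nonempty compact set $\mathcal U\subset H^1(\Omega)^2$. Near $\partial\Omega$, each $u\in\mathcal U$ solves the homogeneous Lamé system with the boundary condition

$$He(u)\,n=\frac{rP(\Omega)}{T_\Omega(u)}\,u,$$

where $n$ is the outer normal. The coefficient is bounded by (2.3). By the Schauder estimates for the traction problem [1, 14], $\mathcal U$ is locally bounded in $C^{k,\vartheta}$ up to the boundary wherever $\partial\Omega$ is of class $C^{k,\vartheta}$, $k\ge1$.

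Let $\Theta\in C_c^\infty(\mathbb R^2\setminus\overline{\Omega_0})^2$, and transport $\Omega$ and $u$ by $\mathrm{id}+t\Theta$. The derivative of $L$ at $t=0$ is

$$L'(u;\Theta)=\int_{\partial\Omega}g_u\,\tau\cdot\partial_s\Theta+\int_{\partial\Omega}M_un\cdot\Theta,$$

where $\partial_s$ is the arclength derivative and

$$g_u=\frac{r\big(S_\Omega(u)+P(\Omega)|u|^2\big)}{2T_\Omega(u)},\qquad M_u=\nabla u^THe(u)-\tfrac12\big(He(u):e(u)\big)I .$$

We have used that $\operatorname{div}M_u=0$ in $\Omega\cap\operatorname{supp}\Theta$.

Maximizers for the transported domains converge strongly, along subsequences, to elements of $\mathcal U$. The rule for differentiating a maximum then gives

$$\max_{u\in\mathcal U}\ c_uL'(u;\Theta)+\ell\int_{\partial\Omega}\Theta\cdot n\ge0\qquad\forall\,\Theta.$$

Here $c_u=1$ in case (a). In case (b), $c_u=2/(rT_\Omega(u))$, because the inverse of the stability radius is the maximum of

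$$\frac{T_\Omega(u)}{\alpha-\langle\bar f,u\rangle+\frac12E(u;\Omega)},$$

and this maximum is attained exactly on $\mathcal U$.

The expression being maximized over $\mathcal U$ is linear in $\Theta$. By the Hahn–Banach theorem, there is a probability measure on $\mathcal U$ for which its average vanishes for all $\Theta$. Denote by $\bar g$ and $\bar M$ the averages of $c_ug_u$ and $c_uM_u$. Then

$$\partial_s(\bar g\,\tau)=\bar Mn+\ell n\quad\text{on }\partial\Omega\setminus\overline{\Omega_0},\qquad\bar g\ge c>0.\tag{6.5}$$

*Step 3: bootstrap.* Suppose that the free boundary is of class $C^{k,\vartheta}$. The right-hand side of (6.5) is then $C^{k-1,\vartheta}$, so $\bar g\tau$ is $C^{k,\vartheta}$. The same holds for $\tau=\bar g\tau/|\bar g\tau|$, and the free boundary is of class $C^{k+1,\vartheta}$. Induction completes the proof. □

## Appendix A. Classical tools

**A.1. Traces and rigid motions.** Let $\nu$ be a measure on $\overline{B_s}$ such that $\nu(B_t(y))\le t$ for all discs. The trace theorem for measures [17, §1.4] gives, for $\psi\in H^1(B_s)$ with mean $\bar\psi$,

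$$\int|\psi-\bar\psi|^4\,d\nu\le Cs\,\|\nabla\psi\|^4_{L^2(B_s)}.\tag{A.1}$$

Suppose in addition that $\nu(\overline{B_s})\ge c_1s$. Then every infinitesimal rigid motion $m$ satisfies

$$s\sup_{B_s}|m|^2\le C(c_1)\int|m|^2\,d\nu.\tag{A.2}$$

Indeed, $|m|$ is either constant or proportional to the distance to a point, and half of the mass of $\nu$ lies at distance at least $c_1s/2$ from this point.

Now let $w$ be smooth, and let $m$ be its $L^2(B_s)$ projection onto rigid motions. Apply (A.2) to $m$. Apply Korn's inequality and (A.1) to $w-m$, both for $\nu$ and for the length on $\partial B_s$. For $\Gamma\subset\partial B_s$ with $\mathcal H^1(\Gamma)\le\varepsilon s$ and $\varepsilon\le2\pi$, this gives

$$\int_\Gamma|w|^2\le C(c_1)\Big(\varepsilon\int|w|^2\,d\nu+\sqrt\varepsilon\,s\,E(w;B_s)\Big).\tag{A.3}$$

**A.2. Planar sets of finite perimeter** [4]. Such a set is, up to null sets, a countable disjoint union of maximal indecomposable subsets, whose perimeters add up to its own. At most one of them has infinite area. The reduced boundary of an indecomposable set $V$ is, up to an $\mathcal H^1$-null set, a countable union of rectifiable Jordan curves, and $V$ lies on one side of each. A function in $H^1_{loc}$ whose gradient vanishes almost everywhere on $V$ is constant on $V$.

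**A.3. Conformal maps** [18, Corollary 4.18]. Let $\Psi$ be conformal on a disc, let $z$ be a point of the disc, and let $d$ be the distance from $\Psi(z)$ to the boundary of the image. Let $I$ be an arc of the circle whose harmonic measure at $z$ is at least $\omega>0$. Then $d\le C(\omega)\operatorname{diam}\Psi(I)$, and $z$ is joined to $I$ by a hyperbolic geodesic whose image has length at most $C(\omega)d$. In section 4 this is applied in simply connected pieces of a collar of $\partial G$.
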